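# Non-additivity of predictive complexity for absolute and other loss functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the relations between the predictive complexities of one sequence in different games. The linear relations known so far are those between the generalized entropies of the games. We prove that this correspondence can fail for three games, by a term linear in the length $n$ of the sequence. The logarithmic, square and absolute loss games give a counterexample. Moreover, the complexities of inequivalent games satisfy no identity at all. Kolmogorov complexity, unlike Shannon entropy, is not the integral of its absolute loss counterparts. We prove also that additivity holds to first order at the logarithmic game: a perturbation of size $\epsilon$ produces a defect of exact order $\epsilon^2n$. Consequently the derivatives of predictive complexity at this game obey all linear laws of entropy.

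## 1 Introduction

How hard a binary sequence is to predict depends on the price put on errors. A loss function $\lambda(\sigma,\gamma)$, where $\sigma$ is an outcome and $\gamma$ is a prediction, defines a game. Predictive complexity, introduced by Vovk and Watkins [13], is the smallest loss in this game achievable by a process semicomputable from above. For the logarithmic loss it is a variant of Kolmogorov complexity [15].

V'yugin [14] showed that the absolute loss game, although not mixable, has a complexity defined to within $O(\sqrt n)$. Kalnishkan and Vyugin extended this to many other games [8] and showed that the accuracy is tight for the absolute loss [9]. A sequence thus has a whole family of complexities, and we ask how its members are related.

The absolute loss has a special place in this question. The *generalized entropy* of a game is
$$G(p)=\inf_\gamma\big((1-p)\lambda(0,\gamma)+p\lambda(1,\gamma)\big).$$
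Weight the absolute loss $|\sigma-\gamma|$ by $c$ when $\sigma=0$ and by $1-c$ when $\sigma=1$. The resulting entropy is $A_c(p)=\min\{(1-c)p,\ c(1-p)\}$. Up to an affine term, other entropies are mixtures of these (Schervish [12]). For Shannon entropy,
$$H(p)=\int_0^1A_c(p)\,\frac{dc}{c(1-c)}.\tag{1}$$
Write $K_G(x)$ for the complexity of $x$ in the game with entropy $G$. If $K_G$ were additive in $G$, the absolute loss complexities would determine all the others.

Earlier results point towards additivity. Under a Bernoulli distribution the expected complexity per outcome tends to $G(p)$ [7]. Kalnishkan [6] characterized linear inequalities between two predictive complexities by such expectations. Kalnishkan, Vyugin and Vovk [10] described, by means of entropies, the tuples of asymptotic losses of prediction strategies on languages, for any number of games. For one game and several strings, Hammer et al. [5] proved that Kolmogorov complexity and Shannon entropy satisfy the same linear inequalities.

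We show that predictive complexity does not follow this pattern. For example, the absolute loss of any strategy is exactly the sum of its losses in the games $A_c$ and $A_{1-c}$. Nevertheless, for $c\ne\frac12$ there are $\delta>0$ and sequences $x$ of every large length $n$ with
$$K_{A_c}(x)+K_{A_{1-c}}(x)\ge K_A(x)+\delta n,$$
where $K_A$ is the complexity of [14]. Theorem 2 gives a general condition under which an entropy inequality fails in this way. Theorem 3 shows that the normalized complexities of any finitely many inequivalent non-trivial games fill a set with non-empty interior, whatever identities hold between their entropies.

There is also a positive result. Theorem 4 states that
$$K_{H+\epsilon V}(x)+K_{H-\epsilon V}(x)\le 2K_H(x)+O(\epsilon^2)\,n+o(n),$$
and that the exponent 2 is exact. Thus complexity is differentiable in the game at $H$. At a sum of two absolute loss games it need not be. It follows that (1) fails for the absolute loss complexities but holds for the derivatives of complexity at $H$ in the directions $A_c$.

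The closest earlier work concerns restricted betting. Muchnik [11] showed that a supermartingale semicomputable from below cannot always be replaced by two that bet only on odd and only on even bits; see also [4]. Bauwens [2] obtained a linear defect in that setting. Barmpalias and Liu [1] proved a result of the same kind, without a linear rate, for bets on a fixed outcome. Our Lemma 1 uses the method of these papers, which is to iterate a finite game against an enumeration. The new ingredients are a finite game that works for arbitrary losses (Section 4.2) and an on-line estimation rule (Lemma 5).

## 2 Games and measures of predictive complexity

We write $\Xi$ for the set of finite binary sequences, $\Xi_n$ for those of length $n$, and $\Lambda$ for the empty sequence. The length of $x$ is $l(x)$, and $x^t$ is its prefix of length $t$. In formulas involving $x$ we put $n=l(x)$, and terms $o(n)$ are uniform in $x$. Logarithms are natural, $\mathbf E$ is expectation, and $D(\cdot\|\cdot)$ is relative entropy.

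In a convex game, the pairs $(a,b)$ that dominate the losses of some prediction are those with $(1-p)a+pb\ge G(p)$ for all $p$. We therefore identify a game with its entropy. A *game* is a computable, hence continuous, concave function $G$ on $[0,1]$. The logarithmic, square and absolute loss games are
$$H(p)=-p\ln p-(1-p)\ln(1-p),\qquad S(p)=p(1-p),\qquad A(p)=\min\{p,1-p\}.$$
To play $F+G$ is to play both games and add the losses. Games $F$ and $G$ are *equivalent* if $F=aG+\alpha$ with $a>0$ and $\alpha$ affine.

For $a,b\in(-\infty,\infty]$ put
$$T_G(a,b)=\inf_{0\le p\le1}\big((1-p)a+pb-G(p)\big),$$
where $0\cdot\infty=0$. A function $L:\Xi\to(-\infty,\infty]$ is a *measure of predictive complexity* for $G$ if

- (i) $L(\Lambda)=0$ and $L(x)\le T_G(L(x0),L(x1))$ for all $x$;
- (ii) $L$ is semicomputable from above.

For $G=A$ this is the definition of [14]. For $G=H$, condition (i) says that $e^{-L}$ is a semimeasure. Taking $p=\sigma\in\{0,1\}$ in (i) gives
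$$L(x\sigma)\ge L(x)+G(\sigma).\tag{2}$$

A function given on a subset of $\Xi$ is extended by $\infty$. We call $h$ *admissible* for $G$ if $h\ge L$ for some $L$ satisfying (i).

Suppose that $h$ is finite only on a finite set. Its *closure* is defined by backward induction:
$$\bar h(x)=\min\{h(x),\,T_G(\bar h(x0),\bar h(x1))\}.$$
This is the greatest function below $h$ that satisfies the inequality in (i). Hence $h$ is admissible if and only if $\bar h(\Lambda)\ge0$. For a distribution $Q$ on $\Xi_n$ put $G(Q)=\sum_{l(v)<n}Q(v)\,G(Q(1|v))$; in particular, $H(Q)$ is Shannon entropy. If $h$ is given on $\Xi_n$, backward induction yields
$$\bar h(\Lambda)=\inf_Q\big(\mathbf E_Qh-G(Q)\big).\tag{3}$$

The next theorem is essentially known [14], [8]. We prove the form we need in Section 4.1.

**Theorem 1** *Every game $G$ has a finite-valued measure of predictive complexity $K_G$ such that $K_G(x)\le h(x)+o(n)$ whenever $h$ is semicomputable from above and its restriction to each $\Xi_n$ is admissible for $G$.*

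We fix such a $K_G$ for each game. It is unique up to $o(n)$. For computable $a,b\ge0$ and computable affine $\alpha$, Theorem 1 gives the following rules, each up to $o(n)$:
$$K_{aF+bG}\le aK_F+bK_G,\qquad K_{aG+\alpha}(x)=aK_G(x)+\sum_t\alpha(x_t),\qquad F\le G\Rightarrow K_F\le K_G.\tag{4}$$
In particular, $|K_F-K_G|\le n\max|F-G|+o(n)$.

Under the Bernoulli distribution with parameter $p$,
$$\mathbf E\,K_G=nG(p)+o(n).\tag{5}$$
The lower bound follows from (i), and the upper bound from (4) applied to affine majorants of $G$.

By (5), every linear inequality for complexities holds for entropies. By (4), the converse is true when the smaller side contains only one game.

## 3 Main results

When the smaller side contains several games, the converse requires that each of them can be expressed through the larger side on the set where the inequality is tight.

**Theorem 2** *Let $G_1,\dots,G_r,F_1,\dots,F_m$ be games with $\sum_iG_i\le\sum_jF_j$. Let $C\subseteq(0,1)$ be a set of points at which equality holds and $G_1,F_1,\dots,F_m$ are differentiable. Suppose that there are no $a_j\ge0$ and affine $\alpha$ for which $G_1-\sum_ja_jF_j-\alpha$ vanishes on $C$ together with its derivative. Then there are $\delta>0$ and an infinite sequence $\omega$ such that, for all large $n$,*
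$$\sum_iK_{G_i}(\omega^n)\ge\sum_jK_{F_j}(\omega^n)+\delta n.$$

**Corollary 1** *Let $c\in(0,\frac12)$ be rational. The entropy inequalities*
$$A_c+A_{1-c}\le A,\qquad H+\ln\tfrac{256}{243}\cdot A\le\ln\tfrac43\cdot\big(8S+\tfrac12\big)\tag{6}$$
*are true. Each of the corresponding inequalities for predictive complexities fails by a linear term along some infinite sequence.*

Both statements are proved in Section 4.2. The next theorem, proved in Section 4.3, excludes non-linear identities as well as linear ones.

**Theorem 3** *Let $G_1,\dots,G_m$ be non-affine and pairwise inequivalent games. Let $\mathcal R\subseteq\mathbb R^{m+1}$ be the set of limit points, as $n\to\infty$, of the vectors*
$$\frac1n\Big(\sum_tx_t,\ K_{G_1}(x),\dots,K_{G_m}(x)\Big),\qquad x\in\Xi_n.$$
*Then $\mathcal R$ is convex and has non-empty interior.*

Thus none of these complexities is determined to within $o(n)$ by the others and the number of ones. In particular, $K_{F+G}=K_F+K_G+o(n)$ holds if and only if one of $F,G$ is affine or the two are equivalent.

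If $F+V$ and $F-V$ are games, define the *defect of additivity*
$$\Delta(F,V)=\limsup_{n\to\infty}\ \max_{x\in\Xi_n}\frac{K_{F+V}(x)+K_{F-V}(x)-2K_F(x)}n.$$
The rules (4) give only $0\le\Delta(F,\epsilon V)\le O(\epsilon)$.

**Theorem 4** *Let $\epsilon\in(0,1]$ be rational.*

*(a) There is an absolute constant $c_0$ such that $\Delta(H,\epsilon V)\le c_0\epsilon^2$ whenever $H+V$ and $H-V$ are games.*

*(b) If such a $V$ is not a multiple of $H$ plus an affine function, then $\Delta(H,\epsilon V)\ge c_V\epsilon^2$, where $c_V>0$.*

*(c) For $F=A_{1/3}+A_{2/3}$ and $V=A_{1/3}-A_{2/3}$ we have $\Delta(F,\epsilon V)\ge c_1\epsilon$, where $c_1>0$.*

Section 4.4 contains the proof.

Consider strings whose lengths tend to infinity and along which $k(G)=\lim K_G(x)/n$ exists for every game. There are countably many games, so this can always be arranged by passing to a subsequence. We call $k$ a *profile*. It extends by continuity to the functions $A_c$ with arbitrary real $c\in(0,1)$. Put
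$$k'(G)=\lim_{\epsilon\downarrow0}\frac{k(H+\epsilon G)-k(H)}\epsilon.$$

**Corollary 2** *For every profile $k$ there is exactly one probability measure $\mu$ on $[0,1]$ with $\int H\,d\mu=k(H)$ and $\int G\,d\mu\le k(G)$ for all games $G$. It satisfies $k'(G)=\int G\,d\mu$. Consequently*
$$k(H)=\int_0^1k'(A_c)\,\frac{dc}{c(1-c)}\le\int_0^1k(A_c)\,\frac{dc}{c(1-c)}.\tag{7}$$
*For some profiles the inequality is strict.*

This is proved in Section 4.5. No stochastic assumption on the strings is involved.

We do not have an explicit description of the sets $\mathcal R$. We also leave open whether $\Delta(S,\epsilon V)=o(\epsilon)$ for the square loss.

## 4 Proofs

### 4.1 Proof of Theorem 1

We use the decreasing learning rate of [14]. Enumerate the functions $h_1,h_2,\dots$ semicomputable from above. Each $h_i$ is the limit of a computable non-increasing sequence of functions that take rational values on a finite set and are infinite elsewhere.

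For $e=(i,m)$, $m\ge0$, let $h_e^t$ be the $t$-th approximation of $h_i$, restricted to $\Xi_m$. Put
$$L_e(x)=1+\inf\{\bar h_e^t(x):\ t\text{ is such that }\bar h_e^t(\Lambda)>-1\}.$$
These functions are uniformly semicomputable from above. They satisfy the inequality in (i), and $L_e(\Lambda)\ge0$. If the restriction of $h_i$ to $\Xi_m$ is admissible, then $L_e\le h_i+1$ on $\Xi_m$.

Let $w_e=2^{-i}/((m+1)(m+2))$. For $\eta>0$ put
$$\Phi_\eta(x)=-\frac1\eta\ln\sum_ew_e\exp(-\eta L_e(x))=\min_\rho\Big(\sum_e\rho_eL_e(x)+\frac{D(\rho\|w)}\eta\Big),$$
where $\rho$ ranges over distributions. This is non-increasing in $\eta$. It is finite because a large constant multiple of $l(x)$ is admissible.

Let $\rho^0,\rho^1$ attain the minimum at $x0,x1$. For $0<p<1$ put $\rho=(1-p)\rho^0+p\rho^1$ and $q_e=p\rho^1_e/\rho_e$. By the chain rule,
$$(1-p)\Phi_\eta(x0)+p\Phi_\eta(x1)=\sum_e\rho_e\Big((1-q_e)L_e(x0)+q_eL_e(x1)+\frac{D(q_e\|p)}\eta\Big)+\frac{D(\rho\|w)}\eta.$$
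By Pinsker's inequality this is at least $\Phi_\eta(x)+G(p)-\delta(\eta)$, where
$$\delta(\eta)=\max_{p,q}\big(G(p)-G(q)-2(p-q)^2/\eta\big).$$
The function $\delta(\eta)$ is computable. It tends to 0 with $\eta$, by uniform continuity of $G$.

Take $\eta_n=(n+1)^{-1/2}$. Put $K_G(\Lambda)=0$, and $K_G(x)=\Phi_{\eta_n}(x)+\sum_{t<n}\delta(\eta_t)$ for $n\ge1$. Then (i) and (ii) hold, and
$$K_G(x)\le L_{(i,n)}(x)+\sqrt{n+1}\,\ln(1/w_{(i,n)})+o(n).\qquad\square$$

### 4.2 Proof of Theorem 2 and Corollary 1

The *comb* along $y\in\Xi_d$ is the tree whose leaves are $y$ and $z_t=y^{t-1}(1-y_t)$, $t=1,\dots,d$.

A *table* is a collection of real functions $a_1,\dots,a_m$ on the leaves, with $a_j$ admissible for $F_j$. A *reply* to it with *slack* $\delta$ is a collection of real functions $b_1,\dots,b_r$ on the leaves such that
$$\sum_ib_i\le\sum_ja_j+\delta\ \text{ at every leaf},\qquad\sum_i\bar b_i(\Lambda)\ge0.$$
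Here $\bar b_i$ is the closure for $G_i$. The *reading* of the reply is $b_1(y)-b_1(z_1)$.

A *trap* with slack $\delta$ consists of two tables that agree at $z_1$ and $y$, and a rational $\tau$, with the following property. Every reply with slack $\delta$ to the first table has reading less than $\tau$. Every such reply to the second has reading greater than $\tau$.

Values chosen on the two common leaves therefore rule out a reply to at least one table.

**Lemma 1** *If there is a trap with slack $\delta>0$ on a comb of length $d$, then some $\omega$ satisfies*
$$\sum_iK_{G_i}(\omega^n)\ge\sum_jK_{F_j}(\omega^n)+\frac{\delta n}{3d}-o(n).$$

*Proof.* Raise the entries of the tables slightly to rational numbers. This gives a trap with a rational slack $\delta'\ge\delta/3$.

We enumerate a set of *opened* strings. An opened $x$ of generation $k$ carries numbers $h_j(x)$ and a threshold $\theta(x)=\sum_jh_j(x)+k\delta'$. It is *refuted* when we find rationals $b_i\ge K_{G_i}(x)$ with $\sum_ib_i<\theta(x)$. This eventually happens if and only if $\sum_iK_{G_i}(x)<\theta(x)$.

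Open $\Lambda$ in generation 0, with $h_j(\Lambda)=0$. For every opened $x$, in parallel, do the following.

1. Open $xz_1$ and $xy$, and wait until both are refuted.
2. Compute the reading from the two refutations. Choose the first table if it is at least $\tau$, and the second otherwise.
3. Open $xz$ for all remaining leaves $z$.

The strings $xz$ belong to the next generation, and $h_j(xz)=h_j(x)+a_j(z)$. In step 1 these values do not depend on the table.

Suppose that $x$ is never refuted but all its opened successors are. Let $b_i(z)$ be the numbers refuting $xz$. By (i), $\bar b_i(\Lambda)\ge K_{G_i}(x)$, so $\sum_i\bar b_i(\Lambda)\ge\theta(x)$. Subtracting $\theta(x)$ from $b_1$ gives a reply with slack $\delta'$ to the chosen table, with the same reading. This contradicts the choice in step 2.

Since $\Lambda$ is never refuted, there is an infinite chain of opened strings that are never refuted. Let $\omega$ be its limit.

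Each $h_j$ is semicomputable from above. It is also admissible. To see this, take at each opened $x$ the table eventually chosen, or the first table if none is chosen. Use the value $h_j(x)$ at $x$, the values $h_j(x)+\bar a_j(v)$ at the other inner nodes $xv$ of its comb, and $\infty$ at all strings not covered in this way. The resulting function satisfies (i).

By Theorem 1, the member $x$ of the chain in generation $k$ satisfies
$$\sum_iK_{G_i}(x)\ge\sum_jK_{F_j}(x)+k\delta'-o(n).$$
Here $k\ge n/d$. The intermediate lengths are covered by (2). $\square$

The construction of a trap will use only continuity and concavity of the games. If $G$ is differentiable at $p$, put
$$\lambda_G(\sigma,p)=G(p)+(\sigma-p)G'(p).$$
For $P=(p_1,\dots,p_d)\in C^d$ and a node $v$ of the comb, put
$$\mathrm{Loss}_G(P,v)=\sum_{t\le l(v)}\lambda_G(v_t,p_t).$$
A concave function lies below its tangents, so the functions $\mathrm{Loss}_{F_j}(P,\cdot)$ form a table. We call it the *table of $P$*. Let $Q_P$ be the distribution on the leaves under which the bit following $y^{t-1}$ is 1 with probability $p_t$.

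Finally, put
$$g(p,u)=\max_q\big(G_1(q)-G_1(p)-(G_1'(p)+u)(q-p)\big).$$
For $p\in C$ this is a non-negative convex function of $u$ that vanishes only at $u=0$.

**Lemma 2** *Let $b_1,\dots,b_r$ satisfy the conditions of a reply with slack $\delta$ to the table of $P$, except that the slack at $y$ is $\delta+\rho$. Then there are $u_1,\dots,u_d$ such that*
$$\sum_tQ_P(y^{t-1})\,g(p_t,u_t)\le\delta+\rho\,Q_P(y),\tag{8}$$
*and the reading differs from $\mathrm{Loss}_{G_1}(P,y)-\mathrm{Loss}_{G_1}(P,z_1)$ by at most $\sum_t|u_t|$.*

*Proof.* At $v=y^{t-1}$ put $u_t=\bar b_1(v1)-\bar b_1(v0)-G_1'(p_t)$. The quantity
$$(1-p_t)\bar b_i(v0)+p_t\bar b_i(v1)-G_i(p_t)-\bar b_i(v)$$
is non-negative, and for $i=1$ it equals $g(p_t,u_t)$. Multiply it by $Q_P(v)$ and sum over $i$ and $t$. The result is
$$\mathbf E_{Q_P}\sum_ib_i-\sum_tQ_P(y^{t-1})\sum_iG_i(p_t)-\sum_i\bar b_i(\Lambda).$$
We have $\mathbf E_{Q_P}\mathrm{Loss}_{F_j}(P,\cdot)=\sum_tQ_P(y^{t-1})F_j(p_t)$, and $\sum G_i=\sum F_j$ on $C$. This gives (8).

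The increment $\bar b_1(v\sigma)-\bar b_1(v)$ equals $\max_q\big(G_1(q)+(\sigma-q)(G_1'(p_t)+u_t)\big)$. It is therefore within $|u_t|$ of $\lambda_{G_1}(\sigma,p_t)$. Add these estimates along $y$ for $t\ge2$, and use the definition of $u_1$ at the root. $\square$

**Construction of the trap.** Regard each $\lambda_G$ as a function on $\{0,1\}\times C$. The hypothesis of Theorem 2 says that $\lambda_{G_1}$ lies outside the cone generated by the $\lambda_{F_j}$ and the functions of $\sigma$ alone. This cone is finitely generated, hence closed. By separation there is a finitely supported $\nu$ on $\{0,1\}\times C$ with
$$\sum_p\nu(\sigma,p)=0\quad(\sigma=0,1),\qquad\langle\nu,\lambda_{G_1}\rangle>0,\qquad\langle\nu,\lambda_{F_j}\rangle\le0.\tag{9}$$

We may take $\nu$ integer-valued. Indeed, for $p<q$ in $C$ the functional $G\mapsto G'(q)-G'(p)$ is given by coefficients satisfying the first condition in (9), and it is non-positive on all $F_j$. Adding small multiples of such functionals makes the last inequality strict whenever $F_j'$ is not constant on $C$. For the other $j$, the function $\lambda_{F_j}$ depends only on $\sigma$, so the pairing is automatically zero. Now approximate $\nu$ by rationals, keeping the first condition, and clear denominators.

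For each $\sigma$, match the positive units of $\nu(\sigma,\cdot)$ with the negative ones. This produces a word $w$ and sequences $P_0,P_0'$ of points of $C$ such that
$$\mathrm{Loss}_G(P_0',w)-\mathrm{Loss}_G(P_0,w)=\langle\nu,\lambda_G\rangle.$$

Let $y$ be 0 followed by $k$ copies of $w$, and let $d=l(y)$. Fix $p_*\in C$. Let $P$ be $p_*$ followed by $k$ copies of $P_0$, and define $P'$ in the same way from $P_0'$.

The first table is that of $P$. The second is that of $P'$, with its entries at $y$ replaced by those of the first. By (9) this replacement decreases no entry, so the result is a table. The two tables agree at $z_1$ and $y$. Take
$$\delta=\min\{Q_P(y),Q_{P'}(y)\}.$$
Only finitely many points $p$ occur in $P$ and $P'$, independently of $k$. Let $\beta<1$ bound all the numbers $p$ and $1-p$ among them.

For a reply to the first table, (8) gives $g(p_t,u_t)\le\beta^{d-t}$. So the $u_t$ are bounded and tend to zero as $d-t\to\infty$, uniformly in $k$ and in the reply. Hence $\sum|u_t|=o(k)$, and the reading is at most $\mathrm{Loss}_{G_1}(P,y)+o(k)$.

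For a reply to the second table, inequality (2), which holds for closures, gives
$$\bar b_i(y^{d-1})\le b_i(z_d)+O(1),\qquad b_1(y)\ge\bar b_1(y^{d-1})-O(1).$$
By the first inequality, Lemma 2 applies to the functions $\bar b_i$ on the comb along $y^{d-1}$, with $\rho=O(1)$. It gives $g(p_t',u_t)=O(\beta^{d-t})$, so again $\sum|u_t|=o(k)$. By the second inequality, the reading is at least $\mathrm{Loss}_{G_1}(P',y)-o(k)$.

The two losses differ by $k\langle\nu,\lambda_{G_1}\rangle$. For large $k$ a rational $\tau$ therefore separates the readings. Lemma 1 completes the proof of Theorem 2. $\square$

**Proof of Corollary 1.** The first inequality in (6) is immediate, and it is an equality on $[0,c]\cup[1-c,1]$. Take $C=\{c/2,\,1-c/2\}$. Near these two points $A_c-aA$ equals $(1-c-a)p$ and $(c-a)(1-p)$. These affine functions coincide only if $a=c=1-c$. So Theorem 2 applies.

For the second inequality, let $f$ be its right side minus its left side. Direct substitution gives $f(\frac14)=f'(\frac14)=f(\frac12)=0$. On $(0,\frac12)$ the function
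$$f''(p)=\frac1{p(1-p)}-16\ln\tfrac43$$
decreases, and it changes sign to the right of $\frac14$. So $f$ is first convex, with minimum zero, and then concave, with non-negative values at both ends. By symmetry $f\ge0$ on $[0,1]$.

Take $G_1=H$ and $C=\{\frac14,\frac12,\frac34\}$. Suppose that $H-aS-\alpha$ vanishes on $C$ with its derivative. The derivative at $\frac12$ shows that $\alpha$ is constant. Then $H(\frac12)-H(\frac14)=\frac18H'(\frac14)$, since the same relation holds for $S$. This equation reduces to $3^5=2^8$, which is false. So Theorem 2 applies again. $\square$

### 4.3 Proof of Theorem 3

It suffices to show that $\mathcal R$ lies in no hyperplane and is convex.

**No hyperplane.** Otherwise there are real $c_i$ and an affine $\alpha$, not all zero, such that
$$\sum_ic_iK_{G_i}(x)+\sum_t\alpha(x_t)=o(n).\tag{10}$$
By (5), $\sum c_iG_i+\alpha=0$. In particular some $c_i$ is non-zero. Discard the games with $c_i=0$.

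Modulo affine functions the remaining games generate a pointed cone. One of them, say $G_1$, spans an extreme ray. Since the games are inequivalent, $G_1$ is not a non-negative combination of the others plus an affine function. We may assume $c_1>0$.

Put $c_1G_1+\alpha$ and the other terms with $c_i>0$ on the left of the identity, and the remaining terms on the right. Let $C$ be the dense set of points where all the games are differentiable. Section 4.2 gives a trap, with some slack $\delta$ and length $d$.

The coefficients need not be computable, so we perturb them. Changing a game by at most $\zeta$ changes closures on the comb by at most $d\zeta$. Add $d\zeta$ to all entries of the tables, which keeps them admissible. A reply for the changed games with slack $\delta/2$ becomes a reply for the original ones after $d\zeta$ is added to each $b_i$. Its slack is then at most $\delta/2+md\zeta$, and its reading is unchanged.

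Thus all sufficiently close rational coefficients admit a trap with slack $\delta/2$. By Lemma 1 and (4), the left side of (10) is at least $(\delta/(6d)-O(\zeta))n-o(n)$ along some sequence. For small $\zeta$ this is a contradiction.

**Convexity.** Put $G_0(p)=p$ and $K_i=K_{G_i}$, so that $K_0(x)=\sum x_t+o(n)$. For non-empty $B\subseteq\Xi_d$, let $v_i(B)$ be the maximum of $G_i(Q)$ over distributions $Q$ on $B$. By (3):

- the constant $v_i(B)$, given on $B$, is admissible for $G_i$;
- if $K_i(xz)<\theta$ for all $z\in B$, then $K_i(x)<\theta-v_i(B)$.

Let $(k_0,\dots,k_m)\in\mathcal R$, and choose rationals $k_i^-<k_i<k_i^+$ within $\epsilon$ of $k_i$. Consider the following finite contest. The first player names distinct strings in $\Xi_d$. She must keep $v_i$ of the named set at most $k_i^+d$ for every $i$. The second player puts each named string into one of the classes $B_0,\dots,B_m$. The first player wins if at some moment $v_i(B_i)>k_i^-d$ for some $i$. To make the rules decidable, all values $v_i$ in them are rounded to within 1 by a fixed algorithm.

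The first player has a winning strategy for arbitrarily large $d$. Otherwise, for all large $d$, find a winning strategy of the second player by search. Present to it, as they are enumerated, the strings $x\in\Xi_d$ with $K_i(x)<k_i^+d-1$ for all $i$. These moves are legal by the second property. By the first property and Theorem 1, every such $x$ has $K_i(x)\le k_i^-d+o(d)$ for some $i$. This contradicts $(k_0,\dots,k_m)\in\mathcal R$.

Now take two points of $\mathcal R$ and winning strategies for them, with block lengths at least $1/\epsilon$. Fix a periodic succession of blocks in which the two kinds occupy prescribed rational shares of the length.

Open $\Lambda$ with thresholds $\theta_i=0$. At an opened $x$ run the strategy for the next block. When it names $z$, open $xz$ with thresholds $\theta_i(x)+k_i^-d-1$. Wait until some $K_i(xz)$ is found to be below its threshold, and then put $z$ into $B_i$.

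If every wait ends, the first player wins, and the second property gives $K_i(x)<\theta_i(x)$ for some $i$. Hence there is an infinite chain of opened strings on which no $K_i$ is below its threshold.

On the other hand, the sum of the numbers $k_i^+d+1$ over the blocks, given on the opened strings, is admissible for $G_i$ and semicomputable from above. So the limit points along the chain are within $2\epsilon$ of the prescribed convex combination in each coordinate. Since $\mathcal R$ is closed, it is convex. $\square$

### 4.4 Proof of Theorem 4

In (a) and (b) we may subtract an affine function and assume $V(0)=V(1)=0$. Concavity of $H\pm V$ implies that $|V|\le H$, that $V'$ is locally Lipschitz on $(0,1)$, and that
$$|V''(p)|\le\frac1{p(1-p)}\quad\text{almost everywhere.}\tag{11}$$
Define $\lambda_V$ as in Section 4.2, extended continuously by $\lambda_V(\sigma,\sigma)=0$. Its derivative in $p$ is $(\sigma-p)V''(p)$.

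**The lower bounds.** Put $F=H$ in case (b). In both cases take $G_1=F+\epsilon V$, $G_2=F-\epsilon V$ and $F_1=2F$. We find $y,P,P'$, independent of $\epsilon$, with $p_1=p_1'$, with equal $F$-losses on $y$, and with $V$-losses on $y$ differing by some $\beta>0$.

In case (b) take $y=011$, $P=(\frac12,p,q)$ and $P'=(\frac12,\sqrt{pq},\sqrt{pq})$. The logarithmic losses are equal. If the $V$-losses were equal for all $p,q$, then $\lambda_V(1,p)$ would be affine in $\ln p$. Then $V''$ would be proportional to $H''$, which is excluded.

In case (c) take $y=0111$, $P=(\frac12,\frac12,\frac12,\frac12)$ and $P'=(\frac12,\frac16,\frac56,\frac56)$. On the last three bits both $F$-losses are 1, and the $V$-losses are $-1$ and $\frac13$.

At the points used we have $g(p,u)\ge c\min\{u^2,1\}$ in case (b), by (11), with $c>0$ independent of $\epsilon$. In case (c) we have $g(p,u)\ge|u|/6$, because $G_1$ is affine within distance $\frac16$ of these points.

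Let $\delta$ be a small constant times $\epsilon^2$ in case (b), and times $\epsilon$ in case (c). Lemma 2 gives $\sum|u_t|\le\beta\epsilon/3$ for every reply to the table of $P$ or of $P'$. So these tables, in a suitable order, form a trap. Lemma 1 proves (b) and (c).

**The upper bound.** For a distribution $Q$ on $\Xi_d$ and $Q(x)>0$ put
$$\ell_Q(x)=\sum_t\lambda_V\big(x_t,Q(1|x^{t-1})\big).$$
Then $\mathbf E_Q\ell_Q=V(Q)$. Strings of small logarithmic complexity become known one at a time. Our task is to estimate $\ell_Q(x)$ at the moment when $x$ appears, where $Q$ is the empirical distribution of the list that is not yet complete.

**Lemma 3** *For distributions $P,Q$ on $\Xi_d$,*
$$\sum_x\sqrt{P(x)Q(x)}\;e^{|\ell_P(x)-\ell_Q(x)|/4}\le2,$$
*where the sum is over their common support. If $D(P\|Q)$ is finite, then $|\mathbf E_P\ell_Q-V(P)|\le D(P\|Q)$.*

*Proof.* Consider one step, with probabilities $0<q<p<1$ of the outcome 1. Write $p_1=p$, $p_0=1-p$, and likewise for $q$. Put
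$$m_\sigma=\sqrt{p_\sigma q_\sigma},\qquad u_\sigma=|\ln(p_\sigma/q_\sigma)|,\qquad Y_\sigma=\lambda_V(\sigma,p)-\lambda_V(\sigma,q),$$
$$h=1-m_0-m_1=\sum_\sigma m_\sigma\big(\cosh(u_\sigma/2)-1\big).$$
By (11), $|Y_\sigma|\le u_\sigma$ and
$$\Big|\sum_\sigma m_\sigma Y_\sigma\Big|\le\int_q^p\Big(\Big|\frac{m_1}t-1\Big|+\Big|\frac{m_0}{1-t}-1\Big|\Big)dt=\sum_\sigma(\sqrt{p_\sigma}-\sqrt{q_\sigma})^2=2h.$$
Let $\varphi(z)=e^z-1-z$. Its power series gives
$$\varphi(\pm Y_\sigma/4)\le\tfrac14\varphi(u_\sigma/2)\le\tfrac12\big(\cosh(u_\sigma/2)-1\big).$$
Therefore $\sum_\sigma m_\sigma e^{\pm Y_\sigma/4}\le(1-h)+h/2+h/2=1$. The other values of $p,q$ follow by symmetry and continuity. Apply this bound successively to the $d$ steps, once for each sign, and add the results.

For the second claim, both $H+V$ and $H-V$ lie below their tangents. Hence $|V(q)+(p-q)V'(q)-V(p)|\le D(p\|q)$. Sum over the steps by the chain rule. $\square$

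We use the first claim in the following form. Suppose that strings $X_j$ form, with multiplicities, a part of two lists of sizes $N_1,N_2$ with empirical distributions $P,Q$. Each $x$ occurs among the $X_j$ at most $\sqrt{N_1P(x)\,N_2Q(x)}$ times. So
$$\sum_je^{|\ell_P(X_j)-\ell_Q(X_j)|/4}\le2\sqrt{N_1N_2}.\tag{12}$$

Let $U$ be the uniform distribution on a finite set $I$. Call a function $Y$ on $I$ *$(s,\kappa)$-concentrated* if, for every distribution $R$ on $I$,
$$|\mathbf E_RY-\mathbf E_UY|\le s\sqrt{D(R\|U)}+\kappa D(R\|U).$$
The parameters add when functions are added. The next lemma collects standard arguments of the transportation method [3].

**Lemma 4**

*(1) If $\mathbf E_Ue^{|Y|/a}\le2$, then $|\mathbf E_UY|\le a$ and $Y$ is $(2a,2a)$-concentrated. If $\mathbf E_Ue^{|Y|/4}\le M$ with $M\ge2$, one may take $a=4\log_2M$.*

*(2) Let $I$ be divided into cells. Let $Z$ have mean zero and be $(s,\kappa)$-concentrated on each cell. Then $Z$ is $(s,\kappa)$-concentrated on $I$. If $Y$ is $(s,\kappa)$-concentrated on $I$ and $\tilde Y$ is its average over cells, then $\tilde Y+Z$ is $(\sqrt2s,\kappa)$-concentrated.*

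*(3) Let $Y$ be $(s,\kappa)$-concentrated on $I$, and let $I'\subseteq I$ with $|I|\le(1+\eta)|I'|$. Then $Y$ is $(\sqrt{1+\eta}\,s,\kappa)$-concentrated on $I'$. Its means on $I$ and $I'$ differ by at most $s\sqrt\eta+\kappa\eta$.*

*Proof.* Write $D=D(R\|U)$.

(1) For $|t|\le1/a$ we have $\ln\mathbf E_Ue^{t(Y-\mathbf E_UY)}\le\mathbf E_U\varphi(tY)\le t^2a^2$. The variational formula for $D$ gives $t(\mathbf E_RY-\mathbf E_UY)\le D+t^2a^2$. Take $|t|=\min\{1,\sqrt D\}/a$. The other assertions follow from Jensen's inequality.

(2) By the chain rule $D=D_1+D_2$, where $D_1$ is the relative entropy of the cell and $D_2$ is the mean relative entropy within it. By concavity, $|\mathbf E_RZ|\le s\sqrt{D_2}+\kappa D_2$. Spreading $R$ uniformly within each cell bounds the deviation of $\tilde Y$ by $s\sqrt{D_1}+\kappa D_1$. Finally, $\sqrt{D_1}+\sqrt{D_2}\le\sqrt{2D}$.

(3) Let $\theta=|I'|/|I|$, and let $U'$ be uniform on $I'$. For $R$ on $I'$, consider the distribution equal to $\theta R$ on $I'$ and to $U$ elsewhere. Its relative entropy with respect to $U$ is $\theta D(R\|U')$, and it shifts the mean of $Y$ by $\theta(\mathbf E_RY-\mathbf E_{U'}Y)$. This proves the first assertion. The second follows from $D(U'\|U)\le\eta$. $\square$

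A *rule* for length $d$ is an algorithm that receives a number $N$ and then strings $X_1,\dots,X_N\in\Xi_d$, possibly with repetitions. It answers each $X_j$ with a computable real $f_j$ before it sees the next string. Its *error* is the function $j\mapsto f_j-\ell_Q(X_j)$, where $Q$ is the empirical distribution of the whole list. By (11), $V'$ is computable on $(0,1)$, so the error can be computed once the list is complete.

**Lemma 5** *For every power of two $d$ there is a rule whose error, on every list, has mean at most 12 in absolute value and is $(s_d,\kappa_d)$-concentrated. Here $s_d=O(\sqrt d)$ and $\kappa_d=O(\ln^2 2d)$, with absolute constants.*

*Proof.* For $d=1$ always answer 0. Since $|\ell_Q(\sigma)|\le-\ln Q(\sigma)$, Lemma 4(1) applies with $a=2$. So $s_1=\kappa_1=4$ suffice.

Suppose that a rule for length $d$ is given, with $\kappa_d\le s_d$. We construct a rule for length $2d$ in two steps.

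*Step 1: doubling the length.* Put $\eta=1/d$, and write $X_j=v_jw_j$ with $v_j,w_j\in\Xi_d$.

Strings with the same first half $v$ are put into successive boxes. Suppose that $v$ arrives after $c$ earlier occurrences and has no box with a free place. We then open a box for it with $1+\lfloor\eta c\rfloor$ places. If $v$ occurs $N_v$ times in all, at most $\eta N_v$ of its places remain free. The total number of places is therefore at most $N'=\lfloor(1+\eta)N\rfloor$.

Run an *upper* copy of the given rule, with list size $N'$. When a box $B$ with $m_B$ places is opened for $v$, give $v$ to this copy $m_B$ times. Let $f_B$ be the average of its answers.

Each box $B$ also has its own *lower* copy, with list size $m_B$. It receives the second halves of the strings put into $B$. The answer to a string $X_j$ put into $B$ is $f_B$ plus the answer of this lower copy to $w_j$.

For the analysis, complete all lists with strings of zeros. Identify the places with the corresponding entries of the upper list. The boxes are cells of this list, and each added entry forms a cell of its own. Let $P$ and $P_B$ be the empirical distributions of the completed upper and lower lists.

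Let $Y$ be the cell average of the upper error plus the lower error centered within its box. On added cells the second term is zero. By Lemma 4(2) and (3), on the $N$ occupied places $Y$ is $(\sqrt{2(1+\eta)}\,s_d,\kappa_d)$-concentrated. Its mean there is at most $12+2s_d/\sqrt d$ in absolute value.

Let $Q'$ be the distribution of the first half under $Q$, and let $Q_v$ be the conditional distribution of the second half. The error at $X_j\in B$ is
$$Y_j+(\text{mean lower error in }B)+\big(\ell_P-\ell_{Q'}\big)(v_j)+\big(\ell_{P_B}-\ell_{Q_{v_j}}\big)(w_j).$$
The second term is bounded by 12. For the third term, (12) bounds the mean of $e^{|\cdot|/4}$ by $2\sqrt2$.

For the fourth term, (12) bounds the sum of $e^{|\cdot|/4}$ over a box $B$ of $v$ by $2\sqrt{m_BN_v}$. Number the places of $v$ consecutively. If place $i$ lies in $B$, then $i\le2m_B/\eta$. So the boxes of $v$ satisfy
$$\sum_B\sqrt{m_B}\le\sum_{i\le2N_v}\sqrt{\frac2{\eta i}}\le4\sqrt{N_v/\eta}.$$
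The mean of $e^{|\cdot|/4}$ for the fourth term is thus at most $8\sqrt d$.

By Lemma 4(1), the error of the new rule is $(s',\kappa')$-concentrated and has mean at most $\beta$ in absolute value, where
$$s'=\sqrt{2(1+1/d)}\,s_d+O(\ln2d),\qquad\kappa'=\kappa_d+O(\ln2d),\qquad\beta=O\big(\ln2d+s_d/\sqrt d\big).$$

*Step 2: removing the mean.* Divide $\{1,\dots,N\}$ into consecutive parts $I_1,\dots,I_k$. Each part takes half of the remaining indices, rounded up. Then
$$|I_k|=1,\qquad|I_i|\le3|I_{i+1}|,\qquad|I_i|\le2^{1-i}N.$$
Run the rule of Step 1 separately on each part. Let $Q_i$ be the empirical distribution of part $i$, and let $t_i$ be the total error on that part relative to $Q_i$. The number $t_i$ is known as soon as the last string of the part arrives, and $|t_i|\le\beta|I_i|$.

Subtract $t_i/|I_{i+1}|$ from every answer in $I_{i+1}$. From the very last answer subtract $t_k$ as well.

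Relative to the distributions $Q_i$, the corrected errors now sum to zero. They differ by at most $5\beta$ from the uncorrected errors centered within their parts. The latter are $(s',\kappa')$-concentrated by Lemma 4(2).

It remains to add $(\ell_{Q_i}-\ell_Q)(X_j)$ for $j\in I_i$. By (12), the mean of $e^{|\cdot|/4}$ for this term is at most $\sum_i2\sqrt{|I_i|/N}\le7$. Hence the mean of the final error is at most $4\log_27<12$ in absolute value. Both concentration parameters increase by $O(\beta+1)$.

We may therefore take
$$s_{2d}=\sqrt{2(1+1/d)}\,s_d+r_d,\qquad\kappa_{2d}=\kappa_d+r_d,\qquad r_d=O\big(\ln2d+s_d/\sqrt d\big).$$
This preserves $\kappa_d\le s_d$. On passing from $d$ to $2d$, the ratio $s_d/\sqrt d$ is multiplied by $1+O(d^{-1/2})$ and increased by $O(d^{-1/2}\ln2d)$. Both error terms are summable over powers of two, so the ratio is bounded. Then $r_d=O(\ln2d)$ and $\kappa_d=O(\ln^22d)$. $\square$

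We now prove (a). Let $d$ be the power of two in $[\epsilon^{-3},2\epsilon^{-3})$. If $\epsilon$ is below a suitable absolute constant, then $\epsilon(\kappa_d+1)\le\frac12$. For larger $\epsilon$ the bound $\Delta(H,\epsilon V)\le2\epsilon$ suffices. Put $\gamma=12\epsilon+\epsilon^2s_d^2/2$.

*One block.* Give at most $N$ distinct strings $X_j$ to the rule of Lemma 5, with list size $N$. We claim that the functions
$$X_j\mapsto\ln N\pm\epsilon f_j+\gamma\tag{13}$$
are admissible for $H\pm\epsilon V$, respectively.

Complete the list arbitrarily, and let $Q$ be its empirical distribution. For a distribution $R$ on the given strings put $u=\ln N-H(R)$. This is the relative entropy of $R$ with respect to the uniform distribution on the $N$ entries, and $u\ge D(R\|Q)$. Lemmas 3 and 5 give
$$|\mathbf E_Rf-V(R)|\le12+s_d\sqrt u+(\kappa_d+1)u.$$
Hence the expectation of (13) exceeds $H(R)\pm\epsilon V(R)$ by at least
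$$u/2-\epsilon s_d\sqrt u+\epsilon^2s_d^2/2\ge0.$$
The claim follows from (3).

*Many blocks.* Let $m=\lfloor n/d\rfloor$. Fix a sequence $\mathbf k$ of integers $0=k_0\le k_1\le\dots\le k_m\le n$, and put $N_i=\lfloor e^{k_i-k_{i-1}+1}\rfloor$.

For each $v\in\Xi_{(i-1)d}$, enumerate the strings $w\in\Xi_d$ with $K_H(vw)<k_i+1$. Give the first $N_i$ of them to a copy of the rule belonging to $v$, with list size $N_i$.

For $x\in\Xi_n$, let $h^\pm_{\mathbf k}(x)$ be $2d$ plus the sum of the values (13) over the $m$ blocks of $x$. If some block is never listed, the value is $\infty$. By backward induction over the blocks, $h^\pm_{\mathbf k}$ is admissible for $H\pm\epsilon V$. The term $2d$ covers the last $n-md$ bits, since $H\pm\epsilon V\le2$.

For large $n$ and any $x\in\Xi_n$ we may choose $k_i=\lfloor K_H(x^{id})\rfloor$. Since $e^{-K_H}$ is a semimeasure, at most $N_i$ strings are enumerated at $v=x^{(i-1)d}$. So all blocks of $x$ are listed. The terms $\pm\epsilon f_j$ cancel, and
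$$h^+_{\mathbf k}(x)+h^-_{\mathbf k}(x)\le2K_H(x)+2m(1+\gamma)+4d.\tag{14}$$

*Removing $\mathbf k$.* The number of sequences $\mathbf k$ is $W=\binom{n+m}m=e^{O(m\ln d)}$. Put
$$h^\pm=\min_{\mathbf k}h^\pm_{\mathbf k}+2\ln W.$$
These functions are semicomputable from above.

To check admissibility on $\Xi_n$, take a distribution $Q$ and split it according to the minimizing $\mathbf k$, so that $Q=\sum\pi_{\mathbf k}Q_{\mathbf k}$. Then $H(Q)\le\sum\pi_{\mathbf k}H(Q_{\mathbf k})+\ln W$. For every game $G$, Jensen's inequality at each node gives $G(Q)\ge\sum\pi_{\mathbf k}G(Q_{\mathbf k})$. Apply this to $G=H\mp\epsilon V$:
$$(H\pm\epsilon V)(Q)=2H(Q)-(H\mp\epsilon V)(Q)\le\sum_{\mathbf k}\pi_{\mathbf k}(H\pm\epsilon V)(Q_{\mathbf k})+2\ln W\le\mathbf E_Qh^\pm.$$

By (3), Theorem 1 applies to $h^\pm$. Together with (14) it yields
$$\Delta(H,\epsilon V)=O\Big(\frac{\gamma+\ln d}d\Big)=O(\epsilon^2).\qquad\square$$

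### 4.5 Proof of Corollary 2

Extend $k$ to all continuous functions on $[0,1]$ by
$$k(f)=\inf\{k(G):G\text{ is a game and }G\ge f\}.$$
By (4), this extension is sublinear, monotone and 1-Lipschitz in the uniform norm, and $k(f+c)=k(f)+c$ for constants $c$. Its directional derivative $k'$ at $H$ therefore exists and has the same properties. Moreover, $k'\le k$ and $k'(H)=k(H)$.

Let $V$ be a polynomial with rational coefficients. After a rational scaling, $H\pm V$ are games, so Theorem 4(a) gives $k'(V)+k'(-V)=0$. By density this holds for all continuous functions. A sublinear functional with this property is linear. By the Riesz theorem, $k'(f)=\int f\,d\mu$ for a probability measure $\mu$, and $\mu$ has the two required properties.

Let $\mu'$ be another measure with these properties. Then $\int f\,d\mu'\le k(f)$ for all continuous $f$, so
$$\epsilon\int f\,d\mu'\le k(H+\epsilon f)-k(H).$$
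Hence $\int f\,d\mu'\le\int f\,d\mu$ for all $f$. Applying this also to $-f$ gives $\mu'=\mu$.

Integrating (1) with respect to $\mu$ gives (7).

Finally, let $G_1$ and $G_2$ be the parts of the integral (1) over $c<\frac12$ and $c>\frac12$. They are games, and $G_1+G_2=H$. The game $G_1$ is affine on $[\frac12,1]$ but not on $[0,1]$, so it is not of the form $aH+\alpha$. Theorem 2 gives a profile with $k(G_1)+k(G_2)>k(H)$. By sublinearity and continuity of $k$, the right side of (7) is at least $k(G_1)+k(G_2)$. $\square$
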